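# Scanning and Prediction of Ergodic Fields: Failure of the Strong Converse and the Sharp Bound that Replaces It

Claude

*Autonomous unpublished manuscript*

## Abstract

The scandictability $U$ of a stationary random field, introduced by Merhav and Weissman, is the least expected loss per site of a scheme that chooses both its scanning order and its predictions. For fields driven by maximum-entropy innovations they proved a strong converse: a loss of at most $d<U$ has vanishing probability. We determine how far this extends for bounded loss functions. The strong converse holds for every stationary ergodic Markov random field with finite alphabet and finite range. For a general stationary ergodic field, the probability is asymptotically at most $d/U$. This is a special case of an inequality for the whole distribution of the loss, which we show to be sharp. For every $\varepsilon>0$ we construct a stationary ergodic (non-mixing) binary field on which, under Hamming loss, every distribution allowed by the inequality is matched or bettered to within $\varepsilon$. On this field, $b$ bits of advice for the entire image lower the asymptotic loss per site to $(2^{-b}+\varepsilon)U$ or less, and changing a vanishing fraction of the pixels lowers the scandictability to $\varepsilon U$ or less.

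## 1 Introduction

A predictive image coder visits the pixels in some order, guesses each from those already seen, and encodes the errors. Merhav and Weissman [1] called a scheme that selects both the order and the guesses a *scandictor*. They defined the *scandictability* $U$ of a stationary field as the best expected loss per site on large squares. Under logarithmic loss, $U$ is the entropy rate.

Much of the operational meaning of entropy comes from its being a limit for the typical image, and not only for the average one. On an ergodic source, no code beats it with non-vanishing probability. The same holds for the rate-distortion function [2], and for the prediction of an ergodic time series under a bounded loss [3]. In these settings even an almost sure converse holds, and a few bits of advice do not affect the rate.

For scandiction, a strong converse appears in [1, Corollary 11], with a finite-alphabet analogue in [1, Section 5]. It concerns auto-regressively generated fields and comes from a volume or counting argument. It therefore applies below an entropy bound, which equals $U$ when the innovations have a maximum-entropy law. This work asks whether a strong converse holds at $U$ in general.

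Section 3 gives two positive results. Ergodic Markov random fields with finite alphabet and range obey the strong converse. For all stationary ergodic fields, the normalized loss $L$ of any scandictor satisfies
$$U\Pr\{L\le d\}\le E\min(L,d)+o(1). \tag{1}$$
In particular, $\Pr\{L\le d\}\le d/U+o(1)$.

Our main result, in Section 4, is that (1) cannot be improved, even for binary fields under Hamming loss. For example, there is a stationary ergodic field on which, for every large image size, some scandictor makes at most half the optimal expected number of errors with probability close to one half. On the same field, a single bit of advice nearly halves the error rate.

The closest earlier example is due to Cohen, Merhav and Weissman [4, Lemma 3]. They hide in an array one real number that encodes all the other entries, and deduce that no scandictor matches the expected minimum loss of two given ones. Their source is built anew for each array size. For a fixed stationary field they prove instead that one can match the minimum of the expected losses. We use a binary form of their hidden entry as a building block. The difficulty is to make the effect occur at every scale of one ergodic finite-alphabet field without driving $U$ to zero.

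We also borrow the restart argument of Luby, Sinclair and Zuckerman [5] and standard secret sharing [6, 7]. Protecting a secret by hiding where its parts are stored is in the spirit of Maurer's cipher [8]. Learners that choose their own order have also been studied for concept classes [9, 10], where the concern is mistake bounds rather than stationary sources.

The paper proceeds as follows. Section 2 fixes notation, Sections 3 and 4 contain the results just described, and Section 5 lists open questions. Two lemmas are proved in the Appendix.

## 2 Setting, Notation, and Definitions

Let $X=\{X_i\}_{i\in\mathbb Z^2}$ be a stationary field with alphabet $A$. Write $\theta_i$ for the shifts and $V_n=\{0,\dots,n-1\}^2$. Predictions lie in a space $P$, and the loss function $l:P\times A\to[0,1]$ is bounded throughout.

A scandictor $(\Psi,F)$ for a finite set visits each site once. It chooses the next site $\Psi_t$ and the prediction $F_t$ as measurable functions of the values seen so far. Its total loss divided by the number of sites is denoted by $L_{(\Psi,F)}$, or simply $L$. By [1, Theorem 1],
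$$U=\lim_n\ \inf_{(\Psi,F)}EL(X(V_n))=\inf_n\ \inf_{(\Psi,F)}EL(X(V_n)).$$

We often run a scheme after some sites have already been seen. Their values are then supplied to it at no cost, so its actual loss is at most its nominal loss.

Let $f$ be the normalized loss of a scandictor for $V_m$, and let $B$ be a square of side $n$. For $a\in V_m$, let $\Phi_a$ apply that scandictor to every $i+V_m\subseteq B$ with $i\equiv a \pmod m$, and scan the rest of $B$ arbitrarily. Then
$$\frac1{m^2}\sum_{a\in V_m}L_{\Phi_a}\le\frac1{n^2}\sum_{i\in B}f(\theta_iX)+\frac{4m}{n}. \tag{2}$$

**Definition 1** *A random variable $T\in[0,\infty]$ is* admissible *if $\Pr\{T\le t\}\le E\min(T,t)$ for all $0\le t<\infty$.*

Examples are the constant $1$ and the exponential variable of mean $1$. Another, for $t\le1$, is the variable equal to $t$ with probability $t$ and to $\infty$ otherwise.

**Definition 2** *Let $U_k=\limsup_n\inf E\min(L_1,\dots,L_k)$, where the infimum is over $k$-tuples of scandictors for $V_n$.*

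Thus $U_{2^b}$ is the best performance when a helper who sees the whole image sends $b$ bits in advance.

## 3 Converses for Bounded Loss Functions

### A The General Ergodic Field

**Theorem 1** *Let $X$ be stationary and ergodic.*

*(a) Inequality (1) holds on $V_n$, with a term $o(1)$ that is uniform over scandictors and over $d\ge0$. Hence, if $U>0$, every limit in distribution of $L/U$ is admissible.*

*(b) $U_k\ge U/k$ for all $k$.*

The reason for (a) is that a scandictor which is doing badly can be abandoned. By ergodicity, starting again costs about $U$, whatever caused the first attempt to fail.

*Proof:* Fix $\delta>0$ and a scandictor for some $V_m$ with $Ef\le U+\delta$. Run the given scandictor for $V_n$, switching to $\Phi_a$ if its total loss exceeds $dn^2$. The combined scheme has normalized loss at most
$$\min(L,d)+n^{-2}+1\{L>d\}L_{\Phi_a},$$
and its expected loss is at least $U$. Averaging over $a$ and using (2),
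$$U\le E\min(L,d)+(U+\delta)\Pr\{L>d\}+E\Big|\frac1{n^2}\sum_{i\in V_n}f(\theta_iX)-Ef\Big|+\frac{5m}n .$$
The last two terms vanish as $n\to\infty$, the first of them by the ergodic theorem. Since $\delta$ is arbitrary, (1) follows. A limit of $L/U$ therefore satisfies Definition 1 at its continuity points, and everywhere by right-continuity.

Part (b) is the usual dovetailing argument. Run the $k$ scandictors together until one finishes, always advancing one whose nominal loss so far is least. None accumulates more than $n^2\min_iL_i+1$. Hence $U\le kE\min_iL_i+k/n^2$. □

### B Markov Random Fields

The *frame* of a finite set consists of the sites outside it within sup-distance $r$. A field is Markov of range $r$ if its conditional law on each finite set, given all other sites, depends only on the frame.

**Theorem 2** *Let $X$ be a stationary ergodic Markov random field with finite alphabet and finite range. Then for every $d<U$,*
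$$\lim_{n\to\infty}\ \sup_{(\Psi,F)}\Pr\{L(X(V_n))\le d\}=0 .$$

*Proof:* Fix $m$ and put $p=m+r$. Let $v(X)$ be the infimum of the conditional expected total loss on $V_m$, given its frame. For $a\in V_p$, consider the squares $i+V_m$ with $i\equiv a\pmod p$ that lie in $V_n$ together with their frames. They are conditionally independent given the sites outside them. Let $S_a$ be the sum of $v(\theta_iX)$ over these squares. Scanning the other sites of $V_n$ first shows that
$$Ev/p^2\ge U-2r/m .$$

Now fix a scandictor and condition on the sites outside the squares. Let $Z_t$ be the sum of two terms. The first is the loss incurred inside the squares in the first $t$ steps. The second is the sum, over the squares, of the least conditional expected loss of finishing the square given its frame and its observed sites.

Each step affects at most one square. By the dynamic programming inequality for that square, $Z_t$ is a submartingale, with increments bounded by $m^2+1$. Also $Z_0=S_a$ and $Z_{n^2}\le n^2L$. Azuma's inequality gives
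$$\Pr\{L<S_a/n^2-\delta\}\le \exp\{-\delta^2n^2/(2(m^2+1)^2)\}.$$
So with probability tending to one, uniformly over scandictors, $L$ is at least the average of $S_a/n^2-\delta$ over the $p^2$ offsets. This average converges in probability to $Ev/p^2-\delta$ by the ergodic theorem. Take $m$ large and $\delta$ small. □

## 4 The Case $A=P=\{0,1\}$

In this section the loss is the Hamming loss. The main result of the paper is the following.

**Theorem 3** *For every $\varepsilon\in(0,1)$ there is a stationary ergodic binary field $X$ with $U>0$ and the following properties.*

*(a) For every admissible $T$ there are scandictors for $V_n$, $n\ge1$, such that*
$$\liminf_{n\to\infty}\Pr\{L\le tU\}\ge\Pr\{T\le t-\varepsilon\}-\varepsilon\qquad\text{for all }0\le t\le1/\varepsilon .$$

*(b) $U_k\le(1/k+\varepsilon)U$ for all $k$.*

*(c) There are scandictors for $V_n$, $n\ge1$, with $\liminf_nL\le\varepsilon U$ almost surely.*

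*(d) There are ergodic binary fields $X^{(j)}$, jointly stationary with $X$, that have scandictability at most $\varepsilon U$ and satisfy $\Pr\{X^{(j)}_0\ne X_0\}\to0$.*

Items (a) and (b) show that both parts of Theorem 1 are sharp. Item (c) rules out an almost sure converse, even with $U$ replaced by a universal fraction of $U$. Item (d) shows that scandictability, unlike entropy, is discontinuous in Ornstein's $\bar d$ metric. Combining Theorem 1 with item (a), applied to the two-valued example following Definition 1, gives:

**Corollary 4** *For the field of Theorem 3 and all $0\le d\le U$,*
$$\frac dU-2\varepsilon\le\liminf_n\sup_{(\Psi,F)}\Pr\{L\le d\}\le\limsup_n\sup_{(\Psi,F)}\Pr\{L\le d\}\le\frac dU .$$

One cannot take $\varepsilon=0$. A binary field with $U>0$ has positive entropy, so the counting argument of [1, Section 5] and the Shannon–McMillan theorem make the probability vanish for sufficiently small $d>0$.

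The idea of the proof is as follows. The plane is divided into nested blocks, each with a short *key*. The key of a block says where to find the keys of its sub-blocks. The keys at the lowest level make the image very cheap to predict. Without its key, a block yields the keys of its sub-blocks only after almost all of them have been paid for.

Large squares also carry lottery *tickets*. Reading a ticket costs a fixed number of errors per unit area, and a winning ticket contains the keys of its square. Every site is covered by infinitely many tickets, so the main task is to ensure that errors spent on one rarely help with another.

### A Construction of the Field

**Parameters.** Fix an integer $R\ge7/\varepsilon^2$ and put $M=R^2$. Consider laws of a variable $\tau\in\{1,\dots,M,\infty\}$ that satisfy
$$R\Pr\{\tau\le i\}\le E\min(\tau,i),\qquad1\le i\le M. \tag{3}$$
Let $\Pi$ consist of all such laws whose masses are multiples of $1/(RM)$, together with the *geometric law* given by $\Pr\{\tau>i\}=(1-1/R)^i$ for $i\le M$. The latter satisfies (3) with equality. The set $\Pi$ is finite and contains the point mass at $R$.

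Take a power of two $q_0\ge\max\{7R^6,513M|\Pi|\}$, and put
$$q_j=2^jq_0,\qquad m_0=1,\qquad m_j=q_j^2m_{j-1},\qquad u=q_0^{12},\qquad K=4u+1 .$$
Two further integers, $C$ and $w$, are chosen below.

**Sharing a message.** We use two standard schemes, with fresh randomness each time.

- *Additive sharing* produces $r$ strings that are uniform subject to their modulo-2 sum being the message. Any $r-1$ of them are independent and uniform, whatever the message.
- *Ramp sharing* with parameter $q$ applies to a message of $q^3$ symbols from a finite field with at least $q^4$ elements. Take a uniform polynomial of degree less than $q^4$ whose $q^3$ highest coefficients are the message. The shares are its values at $q^4$ fixed points. Together they determine the message, while any $q^4-q^3$ of them are independent and uniform, whatever the message. We generate the polynomial by drawing its first $q^4-q^3$ shares directly.

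**Blocks.** The *grid* is a nested sequence of partitions of $\mathbb Z^2$ into squares of side $wm_j$, $j\ge0$. Its offset is Haar distributed on the inverse limit of the groups $(\mathbb Z/wm_j\mathbb Z)^2$. The squares are the *blocks of level $j$*, and those of level $0$ are *cells*. A block of level $j\ge1$ has $q_j^4$ children.

**Tickets and windows.** For every $j\ge0$, every $s\times s$ square of level-$j$ blocks with $s\le8q_j^3$, and every $\pi\in\Pi$, there is a *ticket* $g$ with stages $1,\dots,M$. Its *winning stage* $\tau_g$ has law $\pi$. Each block also has a special ticket, its *seal*, which covers that block alone, has stages $1,\dots,R$, and has $\tau_g=R$.

A block stores binary strings in registers called *windows*. A block of level $j$ has one *own* window for each stage of each level-$j$ ticket covering it. The number of own windows is at most
$$R+512M|\Pi|q_j^9\le q_j^{10}.$$
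The block also has $q_{j+1}$ *inherited* windows, indexed by the field $\mathbb F_{q_{j+1}}$. Own windows hold $Cq_j^{10}$ bits, and inherited windows hold $Cq_j^{20}$ bits. Strings assigned to a window are concatenated in a fixed order and padded with zeros. The windows of a cell are called *tiles*.

**Primitives.** Given the grid, the following *primitives* are drawn independently:

- for each tile, $K$ fair bits $Y_1,\dots,Y_K$ and a uniform index in $\{1,\dots,K\}$, called its *needle*;
- for each block of level $j\ge1$, a uniform set of $q_j$ *marked* children;
- for each ticket, its winning stage.

The *key* of a cell is the list of its needles. The key of a higher block is its set of marked children, written with $q_j^4$ bits.

**Filling the windows.** There are three rules.

1. For each block of level $j\ge1$, the list of the keys of its children is shared additively among its marked children.

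2. Each stage of a ticket has a message. For an ordinary ticket, the message of stage $i$ is a $1$ followed by the keys of the ticket's blocks if $\tau_g=i$, and is all zeros otherwise. For the seal of $B$, the first $R-1$ messages are empty. The last says whether $B$ is marked and, if so, contains the share given to $B$ by rule 1. The message of stage $i$ is shared additively among the windows belonging to stages $1,\dots,i$ of the ticket, in all its blocks.

3. For $j\ge1$, label the windows $\sigma$ of a level-$j$ block by distinct polynomials $p_\sigma$ of degree at most $10$ over $\mathbb F_{q_j}$. Assign to each child $x$ a point $z_x\in\mathbb F_{q_j}$, using all points equally often. These choices are the same for all blocks of the level. The content of $\sigma$ is ramp-shared among the children with parameter $q_j$. The share of $x$ is stored in its inherited window $p_\sigma(z_x)$, which we call the *image* of $\sigma$ in $x$.

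The strings in rule 2 have length $O(q_j^{10})$, so they fit if $C$ is large enough. Rule 3 gives a child at most
$$q_j^{10}\cdot Cq_j^7+2q_j\cdot Cq_j^{17}\le Cq_{j-1}^{20}$$
bits, so these fit as well.

Although there is no top level, the contents are well defined. Call a block *fresh* if it is among the first $q_j^4-q_j^3$ children of its level-$j$ parent. The inherited windows of a fresh block are drawn directly, and almost surely every block has a fresh ancestor.

**Pixels.** A tile is represented by $K$ rows, each of $1+2^{K+Cq_0^{20}}$ pixels. All pixels of row $r$ equal $Y_r$, with one exception. In the needle row, one pixel other than the first is complemented. Its position encodes $Y_1,\dots,Y_K$ and the content of the tile.

Each cell also holds a *spare* pixel equal to $0$, a *marker* made of two adjacent ones, and two *ruler* pixels. The first ruler is the parity of the largest $j$ for which the cell lies in the leftmost column of its level-$j$ block. This $j$ is almost surely finite. The second ruler is defined likewise with the bottom row.

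Choose $w$ so large that all these pixels fit at fixed interior positions of a cell, with no two adjacent except those of the marker. All other pixels are $0$. This defines $X$.

The randomness of each block or ticket can be taken from an i.i.d. field, at the lower left corner of the region concerned. Thus $X$ is a factor of the product of an ergodic group rotation and an i.i.d. field. It is therefore stationary and ergodic.

### B A Lower Bound on the Scandictability

**Proposition 5** $\;U\ge(R-2)u/w^2$.

Condition on the grid, and fix a block $B^*$ of level $J$ and a scandictor for $B^*$, which may know the grid. We will show that it makes at least $(R-2)u$ expected errors per cell.

Call a tile *exposed* once a pixel of its needle row has been visited. A window of level $j\ge1$ is exposed once more than $q_j^4-q_j^3$ of its images are exposed. Stage $i$ of a ticket is exposed once all the windows of its stages $1,\dots,i$ are exposed. Only windows of $B^*$ and its descendants can ever be exposed.

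We keep a *record* that determines everything the scandictor has seen. To *unlock* a block is to record its key and the keys of all its descendants, which then count as unlocked too. Whenever the scandictor enters a new row of an unexposed tile, we do the following.

1. Record whether the row is the needle row. If it is not, record its bit $Y_r$ and end the step. If it is, record all $K$ bits of the tile.
2. *Examine* the newly exposed stages one at a time, taking the stages of each ticket in increasing order. To examine stage $i$ of $g$, record whether $\tau_g=i$, and if so unlock the blocks of $g$. At the last stage of the seal of $B$, also record whether $B$ is marked. If all marked children of its parent have now been found in this way, unlock the parent.
3. Record the shares stored in the newly exposed windows and in the messages of the newly exposed seals.

Items 1 and 2 record *facts*, each concerning a single primitive. The next lemma says that the shares reveal nothing more.

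**Lemma 6** *At the end of each step, and at every moment during items 1 and 2, the conditional law of the primitives given the record is their prior law conditioned on the recorded facts.*

We also need to know that an attempt which may be interrupted has no better ratio of success to cost than one with a fixed deadline. This is a form of an observation in [5].

**Lemma 7** *Let $\tau\in\{1,2,\dots,\infty\}$ satisfy $\lambda\Pr\{\tau\le i\}\le E\min(\tau,i)$ for $i\le N$. Let $S_i\subseteq E_i$, $i\le N$, be events with $E_{i+1}\subseteq E_i\setminus S_i$ and $\Pr(S_i)=\Pr(E_i)\Pr\{\tau=i\mid\tau\ge i\}$. Then $\lambda\sum_i\Pr(S_i)\le\sum_i\Pr(E_i)$.*

*Proof of Proposition 5:* Every cell $c$ of $B^*$ is eventually unlocked, because its seal is eventually exposed. Let $W_c$ be the number of its tiles exposed while it is still locked. Let $\Gamma_c$ be the number of stages of tickets covering $c$ whose examination begins while $c$ is locked. Write $\operatorname{av}_c$ for the average over the cells of $B^*$.

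*Step 1: the expected number of errors in $c$ is at least $uEW_c$.* Fix a tile of $c$. Let $E_i$ be the event that an $i$-th distinct row is entered while the tile is unexposed and $c$ is locked. Let $S_i$ be the event that, in addition, this row is the needle row. By Lemma 6, Lemma 7 applies with $\tau$ uniform on $\{1,\dots,K\}$ and $\lambda=(K+1)/2$.

On $E_i\setminus S_i$ the pixel being predicted is a fair bit independent of the record. Hence the expected number of errors in the tile is at least
$$\frac12\sum_i\big(\Pr(E_i)-\Pr(S_i)\big)\ge\frac{K-1}4\sum_i\Pr(S_i).$$
Summing over the tiles of $c$ proves the claim.

*Step 2: few cells are unlocked without a winning ticket.* Call $c$ *leaked* if it is first unlocked through the last sentence of item 2. Consider a block $B\subseteq B^*$ of level $j\ge1$. Let $y$ be the number of its children whose seals have not been fully examined, and let $v$ be the number of marked children among these.

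While $B$ is locked, $v\ge1$, and by Lemma 6 the next child examined is marked with probability $v/y$. Since
$$\frac vy\cdot\frac yv+\frac{y-v}y\cdot\frac y{v+1}=\frac{y+1}{v+1},$$
the ratio $(y+1)/(v+1)$, stopped when $B$ is unlocked, is a martingale. It starts at $(q_j^4+1)/(q_j+1)\le q_j^3$.

Cells leak at $B$ only when $v$ reaches $0$, and only within the $y$ remaining children. They therefore form an expected fraction of at most $1/q_j$ of $B$. Summing over levels,
$$\operatorname{av}_c\Pr\{c\text{ is leaked}\}\le1/q_0. \tag{4}$$

*Step 3: about $R$ stages are needed.* Fix $c$ and a ticket $g$ covering it. Let $E_i$ be the event that stage $i$ of $g$ is among the first $M$ stages counted by $\Gamma_c$, and let $S_i=E_i\cap\{\tau_g=i\}$. When such an examination begins, the recorded facts about $\tau_g$ say exactly that $\tau_g\ge i$. By Lemma 6 and (3), Lemma 7 applies with $\lambda=R$.

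Summing over $g$, the probability that one of these first $M$ stages wins is at most $E\min(\Gamma_c,M)/R$. If none wins, then $c$ is leaked or $\Gamma_c\ge M$. Therefore
$$1\le\Pr\{c\text{ is leaked}\}+\Big(\frac1R+\frac1M\Big)E\min(\Gamma_c,M).$$
With (4) and $M=R^2$, this gives
$$\operatorname{av}_cE\min(\Gamma_c,M)\ge(R-1)(1-1/q_0). \tag{5}$$

*Step 4: different stages need different tiles.* Fix a realization of the entire scan. For each block $B\subseteq B^*$ of level $j\ge1$, list its first $M$ windows in order of exposure, breaking ties arbitrarily. Call a child of $B$ *bad* if two listed windows have the same image in it, or if some listed window was exposed at an earlier step than its image in that child.

Two distinct labels agree at no more than $10$ points. An exposed window has an unexposed image in less than a fraction $1/q_j$ of the children. So the fraction of bad children is at most
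$$\binom M2\frac{10}{q_j}+\frac M{q_j}\le\frac{6M^2}{q_j}.$$
Consequently, all but a fraction $6M^2/q_0$ of the cells lie in no bad block.

Let $c$ be such a cell, and consider the step at which it is unlocked. Let $e_j$ be the number of exposed windows of the level-$j$ block containing $c$, and let $o_j$ count the own windows among them. The first $\min(M,e_j)$ listed windows have distinct exposed images one level down, and these images are inherited windows. Hence
$$e_{j-1}\ge o_{j-1}+\min(M,e_j),\qquad e_J\ge o_J .$$
Induction gives $W_c=e_0\ge\min(M,\sum_jo_j)$. Each stage counted by $\Gamma_c$ accounts for a different exposed own window, so $W_c\ge\min(M,\Gamma_c)$. By (5) and $q_0\ge7R^6$,
$$\operatorname{av}_cEW_c\ge(R-1)(1-1/q_0)-6M^3/q_0\ge R-2 .$$
By Step 1, every scandictor for $B^*$ has $EL\ge(R-2)u/w^2$.

*Step 5: passing to $U$.* Let $f$ be the normalized loss of any scandictor for $V_m$, and let $B^*$ be the level-$J$ block containing the origin. Since $X$ and the grid are jointly stationary,
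$$E\sum_{i\in B^*}f(\theta_iX)=\sum_iE\big[1\{-i\in B^*\}f(X)\big]=|B^*|\,Ef.$$
Applying the bound just proved to each $\Phi_a$ in (2) gives $Ef+4m/(wm_J)\ge(R-2)u/w^2$. Let $J\to\infty$. □

### C Scandictors that Take a Chance

We first describe three routines.

*Finding the grid.* For large $n$, define $j=j(n)$ by $q_jm_j\le n/w<q_{j+1}m_{j+1}$. Scan the first $3w$ rows and columns of $V_n$, at a cost of $O(n)$ errors. The markers locate the cells.

Suppose the columns of cells that begin level-$i$ blocks are known, with $i<j$. Any of them whose ruler differs from $i \bmod 2$ begins a level-$(i+1)$ block. Of any two consecutive columns that begin level-$(i+1)$ blocks, at least one has such a ruler. Rows are treated alike, so the grid is found up to level $j$.

Put $s=\lfloor n/(wm_j)\rfloor-1$, so that $q_j-1\le s\le8q_j^3$. Then $V_n$ contains an $s\times s$ square $G$ of level-$j$ blocks, which covers all but a vanishing fraction of it.

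*Reading a window.* To read a tile, scan its rows in order. Predict $0$ for the first pixel of each row, and that pixel's value for the rest of the row. After the needle row, the whole tile is known. The number of errors is at most
$$\zeta=2+\#\{r\text{ before the needle}:Y_r=1\}.$$
These variables are i.i.d. over tiles, with $\zeta\le K+1$ and $E\zeta=u+2$. If the needle is known, starting with its row costs at most two errors. A window of a higher block is read by reading all its images, which amounts to one tile in each of its cells.

*Using a key.* Given the key of a block of level $i\ge1$, read the seals of its marked children. This costs at most $R(K+1)$ errors per cell, on a fraction $q_i^{-3}$ of the block, and yields the keys of all its children. Repeat in each child, down to the needles. Allowing for the rulers and the spare pixel, the block is finished with at most
$$R(K+1)\sum_{i\ge1}q_i^{-3}+2q_0^{11}+3\le u/4 \tag{6}$$
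errors per cell.

*Proof of Theorem 3:* For $\pi\in\Pi$, use the following scandictor for $V_n$. Find $G$, and read in order the stages of its ticket $g$ with law $\pi$, stopping at the winning stage. If $\tau_g=\infty$, go on to the ticket of $G$ whose law is the point mass at $R$. Use the keys obtained to finish $G$, and scan the rest of $V_n$ arbitrarily.

The number of stages read is at most $\bar\tau$, which we define as $\tau_g$ if this is finite and as $M+R$ otherwise. Given the grid, the first $i$ stages involve a fixed set of at most $i$ tiles per cell. By Hoeffding's inequality, outside an event of probability $e^{-\Omega(n^2)}$, reading them costs at most $(i(u+2)+1)n^2/w^2$ errors, simultaneously for all $i\le M+R$. Since $2(M+R)+1\le u/4$, inequality (6) and Proposition 5 give, for all large $n$,
$$L\le\frac{(\bar\tau+1)u}{w^2}\le\frac{\bar\tau+1}{R-2}\,U\qquad\text{with probability }1-e^{-\Omega(n^2)}. \tag{7}$$

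(a) Let $T$ be admissible, so that $T>0$ almost surely. The variable $\lceil RT\rceil$, with values above $M$ replaced by $\infty$, satisfies (3). Round its masses at $1,\dots,M$ down to multiples of $1/(RM)$, moving the excess to $\infty$. This preserves (3) and moves mass at most $1/R\le\varepsilon$. Let $\pi\in\Pi$ be the resulting law.

For $t\le1/\varepsilon$ we have $R\varepsilon\ge2t+2$. Hence $T\le t-\varepsilon$ implies $\lceil RT\rceil\le(R-2)t-1\le M$. It follows that
$$\Pr\{\bar\tau+1\le(R-2)t\}\ge\Pr\{T\le t-\varepsilon\}-\varepsilon,$$
and (7) gives the claim.

(b) Use $k$ scandictors with the geometric law, based on squares of $s,s-1,\dots,s-k+1$ blocks per side. Each satisfies (7), and their winning stages are independent. The least of their values $\bar\tau$ has expectation at most
$$\sum_{i\ge0}e^{-ik/R}+Re^{-R}\le R/k+2 .$$
Therefore $U_k/U\le(R/k+3)/(R-2)\le1/k+\varepsilon$.

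(c) Use the geometric law, and consider a subsequence of sizes $n$ with distinct levels $j(n)$. Given the grid, the corresponding events $\{\tau_g=1\}$ are independent and have probability $1/R$. The exceptional probabilities in (7) are summable. By the two Borel–Cantelli lemmas, almost surely $L\le2U/(R-2)\le\varepsilon U$ for infinitely many $n$.

(d) For $j\ge1$, obtain $X^{(j)}$ by writing the key of each level-$j$ block in the spare pixels of its first $q_j^4$ cells. This field is a factor of the same ergodic system as $X$. The density of changed pixels is at most $q_j^4/m_j^2=m_{j-1}^{-2}$, which tends to $0$. A scandictor can find the grid, read these keys and use them. By (6) and Proposition 5, the scandictability of $X^{(j)}$ is at most $u/(4w^2)\le\varepsilon U$. □

## 5 Future Directions

1. Our field is not mixing, because it reveals its grid. Uncertainty about the grid plays no part in the result, since the estimates in Sections 4.B and 4.C hold conditionally on it. Does Theorem 3 hold for a factor of an i.i.d. field?

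2. Does Theorem 2 extend to hidden Markov fields? Its proof conditions on frames, which for a hidden field cannot be observed.

3. The scandictability of our example is very small. For binary fields with prescribed entropy and scandictability, what is the largest possible limit of $\Pr\{L\le d\}$?

## Appendix

### A Proof of Lemma 6

Fix a possible record $h$ at the end of a step. Each entry of the record answers a question determined by the earlier entries. The record therefore equals $h$ exactly when the facts listed in $h$ hold and the shares listed in $h$ take their listed values. By Bayes' rule, it suffices to show that the probability of these share values, given the primitives, is the same for all primitives consistent with the facts.

Only finitely many sharings are involved, since $B^*$ has a fresh ancestor. Order them as follows: those of rule 1, then those of rule 2, then those of rule 3 by decreasing level. Each message is then a function of the primitives and of earlier sharings.

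Consider one sharing. Condition on the primitives and all earlier sharings, with values consistent with $h$. Suppose first that $h$ lists fewer than all the shares, in the additive case, or at most $q_j^4-q_j^3$ of them, in the ramp case. Then the listed shares are independent and uniform. Otherwise there are three cases.

- *Rule 1.* The seals of all marked children are exposed, so the block is unlocked. Its marked set and the keys of its children are among the facts.
- *Rule 2.* The stage is exposed and has been examined. For an ordinary ticket, the facts say whether it wins, and include the keys if it does. For the last stage of a seal, $h$ lists the mark and the share from rule 1, if any.
- *Rule 3.* The window is exposed, so $h$ lists all the shares that make up its content. These come from earlier sharings.

In each of these cases $h$ determines the message. So in all cases the conditional probability of the listed shares depends on $h$ alone. Multiplying over the sharings proves the assertion at the end of a step.

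During items 1 and 2 of the next step only facts are added, each answering a question determined by the current record. The assertion is preserved under such conditioning. □

### B Proof of Lemma 7

Discard the indices with $\Pr\{\tau\ge i\}=0$, for which also $\Pr(E_i)=0$. Put $a_i=\Pr(E_i)/\Pr\{\tau\ge i\}$. Then
$$\Pr(E_{i+1})\le\Pr(E_i)-\Pr(S_i)=a_i\Pr\{\tau\ge i+1\},$$
so the $a_i$ are nonnegative and nonincreasing. Moreover,
$$\sum_i\big(\Pr(E_i)-\lambda\Pr(S_i)\big)=\sum_ia_i\big(\Pr\{\tau\ge i\}-\lambda\Pr\{\tau=i\}\big).$$
The partial sums of the last bracket are $E\min(\tau,i)-\lambda\Pr\{\tau\le i\}$, which are nonnegative. Summation by parts completes the proof. □

## References

[1] N. Merhav and T. Weissman. Scanning and prediction in multidimensional data arrays. *IEEE Trans. Inform. Theory*, 49(1):65–82, 2003. Numbering here follows the manuscript of August 3, 2001.

[2] J. C. Kieffer. Sample converses in source coding theory. *IEEE Trans. Inform. Theory*, 37(2):263–268, 1991.

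[3] P. H. Algoet. The strong law of large numbers for sequential decisions under uncertainty. *IEEE Trans. Inform. Theory*, 40(3):609–633, 1994.

[4] A. Cohen, N. Merhav, and T. Weissman. Scanning and sequential decision making for multi-dimensional data, Part I: the noiseless case. *IEEE Trans. Inform. Theory*, 53(9), 2007. arXiv:cs/0609049.

[5] M. Luby, A. Sinclair, and D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Inform. Process. Lett.*, 47(4):173–180, 1993.

[6] A. Shamir. How to share a secret. *Commun. ACM*, 22(11):612–613, 1979.

[7] R. J. McEliece and D. V. Sarwate. On sharing secrets and Reed–Solomon codes. *Commun. ACM*, 24(9):583–584, 1981.

[8] U. M. Maurer. Conditionally-perfect secrecy and a provably-secure randomized cipher. *J. Cryptology*, 5(1):53–66, 1992.

[9] I. Diakonikolas, V. Kontonis, C. Tzamos, and N. Zarifis. Self-directed linear classification. *Proc. Conf. Learning Theory*, 2023. arXiv:2308.03142.

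[10] P. Devulapalli and S. Hanneke. The dimension of self-directed learning. *Proc. Algorithmic Learning Theory*, 2024. arXiv:2402.13400.
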